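\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bH}{\mathbf H}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Res}{Res}
\title{The second term of the Zipf law\\ for a typical homogeneous Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A finite homogeneous Markov chain with one absorbing state, all other states being transient, produces ``words'', namely its trajectories up to absorption. Let $p(t)$ be the $t$th largest of their probabilities. Bochkarev and Lerner determined when $p(t)$ has a power order $t^{-1/\beta}$.

We describe the next term. Fix a transition graph in which some transient state lies on two simple cycles. For almost all transition and initial probabilities,
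$p(t)=Ct^{-1/\beta}\exp\{C'Y_t(\ln t)^{-d/2}\}$,
where the numbers $Y_t$, taken with weights $1/(t\ln t)$, have a limit distribution. Here $d$ is the number of arcs minus the number of vertices in the component that determines $\beta$. The limit is an explicit series over a random lattice of dimension $d+1$. It is symmetric, and its tails are asymptotic to $\mathrm{const}/y$. The result extends to power laws with logarithmic factors, again for almost all parameters, if the blocks responsible for these factors are diagonally similar. For every chain with infinitely many words we also give the leading term with an upper bound for the remainder and, except in the case of exponential decrease, a criterion for $p(t)$ to be asymptotic to this term.
\end{abstract}

\section{Introduction.}

Power laws are used to describe many kinds of ranked data~\cite{newman}, and Markov models of the Zipf law for word frequencies go back to B.~Mandelbrot~\cite{mand}. Once a model is known to produce a power law, one may ask how large the deviations from this law are and how they are distributed. These questions are the subject of the present paper.

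In the monkey model, letters and the space are typed independently. Conrad and Mitzenmacher~\cite{CM} proved that the sorted word probabilities have a power order. Bochkarev and Lerner~\cite{BL16} expressed the limit constant in terms of entropy when the logarithms of the letter probabilities are incommensurable.

For Markov chains, Bochkarev and Lerner~\cite{BL12} found the exponent of the power law and gave criteria for the exact power order and for the exponential order. Edwards, Foxall and Perkins~\cite{EFP} independently found the asymptotics of the logarithm of the probability, and the exact order in the subexponential case was obtained in~\cite{BL14}. Kiro, Smilansky and Smilansky~\cite{KSS} found the leading constant in the equivalent problem of counting paths in a strongly connected weighted graph with incommensurable cycles. Upper bounds for the remainder are known in counting problems related to the monkey model. They rest on a connection between the poles of a Dirichlet series and Diophantine approximation; see Lapidus and van Frankenhuysen~\cite{LvF}, Flajolet, Roux and Vall\'ee~\cite{FRV}, and Drmota and Infusino~\cite{DI}. We use this connection too.

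The closest analogues of our main result come from other problems. Hensley and Su~\cite{HS} obtained the rate $k^{-d/2}$ for the discrepancy of a random walk on the circle generated by a badly approximable $d$-tuple. Dolgopyat and Fernando~\cite{DFe} showed that, for a finitely supported distribution with random parameters, the error of the Edgeworth expansion converges in law to a Fourier series over a random lattice. The idea of such a description is taken from their work and from Dolgopyat and Fayad~\cite{DFa}. In the simplest case our limit variable is, up to scale, that of~\cite{DFe}. In our setting, however, the parameters stay fixed and only the rank varies.

We work with a discrete-time homogeneous Markov chain on states $E_0,\ldots,E_n$, where $E_0$ is absorbing and each of the other states is transient and is visited with positive probability. The main result is a limit theorem for the error of the Zipf law. It holds for almost every chain on each graph that gives a power law. To our knowledge it is new even for the monkey with two letters. On the way we obtain estimates valid for every chain, which contain the classification of~\cite{BL12}.

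\section{The exact statement of the result.}

Let $P=(p_{ij})_{i,j=1}^n$ be the matrix of transitions between transient states, and let $a=(a_1,\ldots,a_n)$ be the initial distribution. Let $G$ be the directed graph on $\{1,\ldots,n\}$ with an arc $(i,j)$ of weight $p_{ij}$ whenever $p_{ij}>0$. The graph $G_*$ is obtained by adding vertices $*$ and $0$, arcs $(*,i)$ of weight $p_{*i}=a_i>0$, and arcs $(i,0)$ of weight $p_{i0}>0$. For a path $\gamma$ we denote by $|\gamma|$ the number of its arcs and by $\Pr(\gamma)$ the product of their weights, and we put $\ell(\gamma)=-\ln\Pr(\gamma)$. A \emph{word} is a path from $*$ to $0$, and $p(t)$ is the $t$th largest word probability, counted with multiplicity. We assume that $G$ has a cycle, since otherwise there are finitely many words.

Put $P(s)=(p_{ij}^s)$, where $0^s=0$. By \cite[Lemma~1]{BL12}, there is a unique $\beta\in[0,1)$ for which $P(\beta)$ has spectral radius one, and $\beta>0$ if and only if some vertex of $G$ lies on two different simple cycles. A strongly connected component $H$ of $G$ is \emph{critical} if its block $P_H(\beta)$ has spectral radius one. A \emph{critical sequence} is a sequence of distinct critical components, each reachable from the preceding one. Let $h$ be the greatest length of such a sequence. A sequence is \emph{commensurable} if the numbers $\ell(\mathsf c)$, where $\mathsf c$ runs over the simple cycles of all its members, have rational ratios.

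\medskip
\noindent{\bf The leading term.} Consider the function
\[
F(s)=\sum_w\Pr(w)^s=\sum_{i,j=1}^n a_i^s\,\bigl((I-P(s))^{-1}\bigr)_{ij}\,p_{j0}^s .
\]
By Lemma~\ref{gen} below, $F(\beta+z)=\kappa z^{-h}+\kappa_1z^{1-h}+\cdots$ with $\kappa>0$. Put
\begin{equation}\label{Nstar}
N_*(x)=\Res_{s=\beta}\frac{F(s)e^{sx}}{s},\qquad\text{so that}\qquad
N_*'(x)\sim\frac{\kappa\,x^{h-1}e^{\beta x}}{(h-1)!}\quad(x\to\infty).
\end{equation}
For large $t$ let $X_t$ be the largest root of $N_*(X)=t$, and let $p_*(t)=e^{-X_t}$. Then
\begin{align}
p_*(t)&\sim\Bigl(\frac{\kappa\,(\ln t)^{h-1}}{\beta^h(h-1)!\;t}\Bigr)^{1/\beta}&&\text{if }\beta>0,\label{pow}\\
p_*(t)&\sim\exp\bigl\{\kappa_1/\kappa-(h!\,t/\kappa)^{1/h}\bigr\}&&\text{if }\beta=0,\label{subexp}
\end{align}
with equality for $h=1$. To bound the remainder we use the functions
\[
\omega_H(\tau)=\max_{\mathsf c}\bigl|e^{i\tau\ell(\mathsf c)}-1\bigr|,\qquad
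\Phi(x)=\max_H\,\sup_{\tau\ge1}\ \tau^{-1}e^{-x\omega_H(\tau)^2}\le1 .
\]
Here $H$ runs over the critical components and $\mathsf c$ over the simple cycles of $H$.

Mark one vertex in each critical component. An \emph{excursion} is a closed path that starts at a marked vertex and returns to it only at its last step.

\medskip
\noindent{\bf The second term.} Call the critical components \emph{alike} if their blocks $P_H$ are obtained from each other by renumbering and conjugation by positive diagonal matrices. This holds, in particular, if there is only one critical component. Suppose that $\beta>0$ and that the critical components are alike. They are then copies of one graph $H$, and we mark the same vertex in each copy. Let $d\ge1$ be the number of arcs of $H$ minus the number of its vertices.

Ignoring directions, choose a spanning tree of $G_*$ that contains the same spanning tree of each copy of $H$. Arcs outside the tree are \emph{chords}. Define numbers $f_i$ by $f_*=0$ and $f_j-f_i=-\ln p_{ij}$ on the arcs of the tree. The \emph{reduced length} of a chord $(i,j)$ is $-\ln p_{ij}+f_i-f_j$. Each copy of $H$ has $d+1$ chords, and their reduced lengths form the same vector $l\in\R^{d+1}$ in every copy. Let $r\ge0$ be the number of the other chords and $\lambda\in\R^r$ the vector of their reduced lengths.

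For a path $\gamma$, let $[\gamma]\in\Z^{d+1}$ count its passages through the chords of $H$, in all copies together, and let $\nu(\gamma)\in\Z^r$ count its passages through the other chords. For excursions $\gamma$ and words $w$ we have
\begin{equation}\label{len}
\ell(\gamma)=\langle l,[\gamma]\rangle,\qquad
\ell(w)=f_0+\langle l,[w]\rangle+\langle\lambda,\nu(w)\rangle .
\end{equation}
Summing over the excursions of one copy of $H$, put
\[
\mu=\sum_\gamma\Pr(\gamma)^\beta\ell(\gamma),\qquad
M=\sum_\gamma\Pr(\gamma)^\beta[\gamma][\gamma]^{T},\qquad
V=\frac{\sqrt{\det M}}{\mu^{1+d/2}} .
\]
Summing over the words that visit $h$ marked vertices, each exactly once, define a function on the torus $|z_0|=\cdots=|z_r|=1$:
\[
\alpha(z_0,\ldots,z_r)=z_0\,\frac{\sum_w\Pr(w)^\beta z_1^{\nu_1(w)}\cdots z_r^{\nu_r(w)}}{\sum_w\Pr(w)^\beta}.
\]

Let $\Lambda\subset\R^{d+1}$ be a random lattice of covolume one, distributed according to the $\mathrm{SL}_{d+1}(\R)$-invariant probability measure. Given $\Lambda$, let $\chi=(\chi_0,\ldots,\chi_r)$ consist of independent uniformly distributed homomorphisms of $\Lambda$ into the unit circle. Writing $v=(v_0,v')\in\R\times\R^d$, put
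\begin{equation}\label{Y}
Y=\sum_{v\in\Lambda\setminus\{0\}}\alpha(\chi(v))\,\frac{e^{-2\pi^2|v'|^2}}{2\pi i\,v_0}.
\end{equation}
For almost every $\Lambda$ this series converges in mean square with respect to $\chi$, and its sum is real (see Section~5).

\begin{mytheorem}\label{main}
Let the graph $G$ contain a cycle.
\begin{itemize}
\item[{\rm\bf 1.}] There is $c>0$ such that $\ln\bigl(p(t)/p_*(t)\bigr)=O\bigl(\Phi(c\ln t)\bigr)$. In particular, $p(t)=\Theta(p_*(t))$.

\item[{\rm\bf 2.}] Let $\beta>0$ or $h\ge2$. The ratio $p(t)/p_*(t)$ has a limit if and only if no critical sequence of length $h$ is commensurable. The limit then equals one.

\item[{\rm\bf 3.}] Let $\beta>0$, let the critical components be alike, and let $(l,\lambda)$ lie outside a certain Lebesgue null subset of $\R^{d+1+r}$, which depends only on the graphs and the combinatorial choices above. Put
\[
Y_t=V\Bigl(\frac{\ln t}{\beta}\Bigr)^{d/2}\ln\frac{p(t)}{p_*(t)},\qquad t\ge t_0,
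\]
where $t_0$ is sufficiently large. Then for every bounded continuous function $f$,
\[
\lim_{T\to\infty}\frac1{\ln\ln T}\sum_{t=t_0}^{T}\frac{f(Y_t)}{t\ln t}=\mathsf E f(Y).
\]
For any fixed graph $G_*$ with $\beta>0$, Lebesgue almost every pair $(P,a)$ has exactly one critical component and satisfies these assumptions.

\item[{\rm\bf 4.}] The variable $Y$ of item 3 is symmetric, and
\[
\lim_{y\to\infty}y\,\mathsf P(|Y|>y)=\frac1{\zeta(d+1)}\int_{\R^d}\mathsf E|\Psi(u)|\,du\in(0,\infty),\qquad
\Psi(u)=\sum_{j\ne0}\alpha(z_0^j,\ldots,z_r^j)\frac{e^{-2\pi^2j^2|u|^2}}{2\pi i j},
\]
where $z_0,\ldots,z_r$ are independent and uniform on the unit circle.
\end{itemize}
\end{mytheorem}

\noindent{\bf Remark~1.} Item 1, together with (\ref{pow}) and (\ref{subexp}), contains the classification of~\cite{BL12} and the subexponential law of~\cite{BL14}. The power order holds exactly when $\beta>0$ and $h=1$, and the exponential order exactly when $\beta=0$ and $h=1$. If $\omega_H(\tau)\ge c\tau^{-q}$ for all $\tau\ge1$ and all critical $H$, then item 1 gives the relative error $O((\ln t)^{-1/(2q)})$, whatever the value of $h$.

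\medskip
\noindent{\bf Remark~2.} By Lemma~\ref{param}, the coordinates $(l,\lambda)$ can be varied freely near any chain whose critical components are alike, while these components remain critical and alike. So item 3 also applies to almost every member of such a family with $h\ge2$. We make no claim about the second term when the critical components are not alike, or when $\beta=0$.

\medskip
\noindent{\bf Remark~3.} If $r=0$, then $\alpha(z_0)=z_0$ and the distribution of $Y$ depends only on $d$. This happens, for instance, if $G$ is strongly connected, there is one initial state, and only one state leads to $E_0$.

\medskip
\noindent{\bf Examples.} The monkey with letter probabilities $p_1,\ldots,p_k$, $k\ge2$, and space probability $p_0$ can be represented as follows. The chain starts at a central state, passes from it to $E_0$ or to one of $k$ letter states, and returns from a letter state with probability one. Here $d=k-1$, $r=0$, and $M=\mathrm{diag}(p_j^\beta)$. Put $\mathcal H=-\sum_{j\ge1}p_j^\beta\ln p_j^\beta$. For almost all $(p_1,\ldots,p_k)$ we obtain
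\[
p(t)=p_0(\mathcal Ht)^{-1/\beta}\exp\Bigl\{\frac{\mathcal H^{(k+1)/2}}{\beta\,(p_1\cdots p_k)^{\beta/2}}\cdot\frac{Y_t}{(\ln t)^{(k-1)/2}}\Bigr\},
\]
where the limit distribution of $Y_t$ depends only on the number of letters. The factor before the exponential is the one found in~\cite{BL16}.

If $n\ge2$ and all transitions from transient states and all initial states are allowed, then $d=n^2-n$ and $r=2n-2$.

The example in \cite[Fig.~2]{BL12} has two successive $2\times2$ blocks with all entries $1/3$. Here $h=2$ and $p(t)=\Theta\bigl((t^{-1}\ln t)^{\log_23}\bigr)$, and the ratio $p(t)/p_*(t)$ has no limit.

\section{Properties of the generating function.}

Below, $c$ and $C$ denote positive constants depending on the chain, and $\asymp$ means that each side is at most a constant multiple of the other. In this section and the next one the critical components need not be alike.

For a critical component $H$ put $L_H(z)=\sum_\gamma\Pr(\gamma)^{\beta+z}$, where $\gamma$ runs over its excursions, and let $\mu_H=-L_H'(0)$. For a critical sequence $\bH$, possibly empty, let $A_\bH(z)$ be the same sum taken over the words that visit the marked vertex of each member of $\bH$ exactly once and avoid all other marked vertices.

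\begin{mylemma}\label{gen}
There is $\delta_0>0$ such that $\sum_\gamma e^{\delta_0|\gamma|}\Pr(\gamma)^{\beta-\delta_0}<\infty$ for each of these series. Moreover, $L_H(0)=1$, $\mu_H>0$, and
\begin{equation}\label{F}
F(\beta+z)=\sum_\bH A_\bH(z)\prod_{H\in\bH}\frac1{1-L_H(z)},\qquad \re z>-\delta_0 .
\end{equation}
The pole at $z=0$ has order $h$, and $\kappa=\sum_{|\bH|=h}A_\bH(0)/\prod_{H\in\bH}\mu_H>0$.
\end{mylemma}

\noindent{\bf Proof:} A proper principal submatrix of an irreducible nonnegative matrix has a strictly smaller spectral radius. Hence deleting the marked vertices from $P(\beta)$ leaves a matrix of spectral radius less than one. By continuity, the same is true for $e^{\delta_0}P(\beta-\delta_0)$ with small $\delta_0$. Each path in question consists of at most $h+1$ pieces that avoid the marked vertices and a bounded number of other arcs. This proves convergence.

Let $(u_i)$ be a positive vector fixed by $P_H(\beta)$. The matrix $(p_{ij}^\beta u_j/u_i)$ is stochastic and irreducible, and it assigns probability $\Pr(\gamma)^\beta$ to an excursion $\gamma$. Thus $L_H(0)=1$. By transience $\ell(\gamma)>0$, so $\mu_H>0$ and $|L_H(z)|<1$ for $\re z>0$.

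Visits of a word to different marked vertices cannot alternate. Between the first and the last visit to a marked vertex, the word runs through an arbitrary sequence of excursions. Cutting these out gives (\ref{F}) for $\re z>0$, and analytic continuation does the rest. Finally, for $|\bH|=h$ some word visits the marked vertices of $\bH$. By the maximality of $h$ it visits no others, so $A_\bH(0)>0$. The lemma is proved.

\medskip
Since $0\le\ell(\gamma)\le C|\gamma|$, the functions $L_H$, $A_\bH$ and their derivatives are bounded for $\re z\ge-\delta_0$.

\begin{mylemma}\label{zeros}
There are $r_0,\varepsilon_0>0$ such that the following holds for every sufficiently small $\delta\in(0,r_0/4]$. Let $Z_H$ be the set of zeros of $1-L_H$ in the half-plane $\re z\ge-2\delta$.

{\rm\bf A.} If $\omega_H(\tau)\le\varepsilon_0$, then the disc $|z-i\tau|\le r_0$ contains exactly one zero $\rho$ of $1-L_H$, and $|1-L_H(z)|\ge\mu_H|z-\rho|/2$ in this disc.

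{\rm\bf B.} For $\rho\in Z_H$ we have $-\re\rho\asymp\omega_H(\im\rho)^2$, with constants independent of $\delta$, and $\omega_H(\im\rho)\le\varepsilon_0$. These zeros are simple, and their imaginary parts are at least $r_0/2$ apart.

{\rm\bf C.} If $|\re z|\le\delta$, then $|1-L_H(z)|\ge c\min\{1,\dist(z,Z_H)\}$.
\end{mylemma}

\noindent{\bf Proof:} We omit the index $H$ and regard closed paths as vectors of arc counts. An excursion $\gamma$ is a sum of at most $|\gamma|$ simple cycles, so $|e^{i\tau\ell(\gamma)}-1|\le|\gamma|\,\omega(\tau)$. Conversely, each simple cycle is an integer combination of excursions. To see this, take a closed path through the marked vertex that meets the cycle, insert the cycle into it, and split both closed paths into excursions. Thus $\omega(\tau)\le C\max|e^{i\tau\ell(\gamma)}-1|$, with the maximum over a fixed finite set of excursions. By Lemma~\ref{gen}, for $|\sigma|\le\delta_0$ and $\re z\ge-\delta_0$,
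\begin{gather}
L(\sigma)-\re L(\sigma+i\tau)=\sum_\gamma\Pr(\gamma)^{\beta+\sigma}\bigl(1-\cos\tau\ell(\gamma)\bigr)\asymp\omega(\tau)^2,\label{real}\\
|L(z+i\tau)-L(z)|+|L'(z+i\tau)-L'(z)|\le C\omega(\tau).\label{shift}
\end{gather}

Choose $r_0<\min\{1,\delta_0\}$ so that $|L'(z)+\mu|\le\mu/4$ for $|z|\le r_0$. Let $\varepsilon_0$ be small and $\omega(\tau)\le\varepsilon_0$. By (\ref{shift}), $|L'+\mu|\le\mu/2$ in the disc $|z-i\tau|\le r_0$, whence $|L(z)-L(z')|\ge\mu|z-z'|/2$ there. Rouch\'e's theorem, applied to $1-L(z+i\tau)$ and $1-L(z)$ on $|z|=r_0$, supplies a zero. This proves A.

A zero $\sigma+i\tau\in Z_H$ has $\sigma\le0$, and (\ref{real}) gives $\omega(\tau)^2\asymp L(\sigma)-1\asymp-\sigma$. Hence $\omega(\tau)\le\varepsilon_0$ if $\delta$ is small, and the rest of B follows from A.

Now let $z=\sigma+i\tau$ with $|\sigma|\le\delta$. If $\omega(\tau)>\varepsilon_0$, then $\re(1-L(z))\ge c\varepsilon_0^2-C\delta$ by (\ref{real}). Otherwise A applies, and its zero either belongs to $Z_H$ or is at distance at least $\delta$ from $z$. This proves C.

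\section{The leading term. Proof of Theorem~\ref{main}.1 and \ref{main}.2.}

Let $N(x)$ be the number of words with $\ell(w)\le x$, and put
\[
\Delta(x)=e^{-\beta x}\bigl(N(x)-N_*(x)\bigr),\qquad
I(x,\varepsilon)=\frac1\varepsilon\int_x^{x+\varepsilon}\Delta(y)\,dy .
\]
We have $N(x)\le F(s)e^{sx}$ for every $s>\beta$. So the Laplace transform $D(z)=\int_0^\infty e^{-zx}\Delta(x)\,dx$ exists for $\re z>0$. By (\ref{Nstar}), it equals $F(\beta+z)/(\beta+z)$ minus the principal part of this function at zero.

Put $Z=\bigcup_HZ_H\setminus\{0\}$, and take $2\delta<\beta$ if $\beta>0$. By Lemma~\ref{zeros}.B, $\sum_{\rho\in Z}|\rho|^{-2}<\infty$. Since $D$ is regular at zero, (\ref{F}) and Lemma~\ref{zeros}.C give
\begin{equation}\label{D}
|D(z)|\le\frac{C}{1+|z|}\,\min\{1,\dist(z,Z)\}^{-h},\qquad|\re z|\le\delta .
\end{equation}

\begin{mylemma}\label{aver}
For large $x$ and $-1\le\varepsilon\le x$, $\varepsilon\ne0$,
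\begin{equation}\label{I}
|I(x,\varepsilon)|\le Cx^{h-1}\sum_{\rho\in Z}e^{x\re\rho}\min\Bigl\{\frac1{|\rho|},\frac1{|\varepsilon||\rho|^2}\Bigr\}+\frac{Cx^he^{-\delta x}}{|\varepsilon|}.
\end{equation}
If $D$ has no pole of order $h$ on the imaginary axis, then $I(x,\varepsilon)=o(x^{h-1})$ for each fixed $\varepsilon$.
\end{mylemma}

\noindent{\bf Proof:} Put $\varphi(z)=(e^z-1)/z$, so that $|\varphi(z)|\le C\min\{1,1/|z|\}$ for $\re z\le2$. By Plancherel's theorem,
\[
I(x,\varepsilon)=\frac1{2\pi i}\int_{\re z=2/x}D(z)\varphi(\varepsilon z)e^{zx}\,dz .
\]
Apply Cauchy's theorem to the strip $-\delta<\re z<2/x$ with the discs $|z-\rho|\le1/x$, $\rho\in Z$, removed. In this region $|D(z)|\le Cx^h/(1+|z|)$ by (\ref{D}), so the integrand is $O(|z|^{-2})$ at infinity. The part of the boundary on the line $\re z=-\delta$ gives the last term of (\ref{I}). The part on the circle around $\rho$ has length at most $2\pi/x$ and gives the term with index $\rho$.

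Under the additional assumption each single circle contributes $o(x^{h-1})$. Indeed, either $\re\rho<0$, or $D=O(x^{h-1})$ on this circle. Dominated convergence completes the proof.

\medskip
\noindent{\bf Proof of Theorem~\ref{main}.1:} Since $N$ is nondecreasing,
\[
\Delta(x)\le e^{\beta(y-x)}\Delta(y)+C(y-x)x^{h-1},\qquad 1\le x\le y\le x+1 .
\]
By (\ref{I}), $I(x,\pm1)=O(x^{h-1})$. Hence on each side of $x$, within distance one, there are points where $\Delta\le Cx^{h-1}$ and points where $\Delta\ge-Cx^{h-1}$. It follows that $\Delta(x)=O(x^{h-1})$. We may therefore drop the factor $e^{\beta(y-x)}$ at the cost of increasing $C$. Averaging then gives
\begin{equation}\label{sand}
I(x,-\varepsilon)-C\varepsilon x^{h-1}\le\Delta(x)\le I(x,\varepsilon)+C\varepsilon x^{h-1},\qquad0<\varepsilon\le1 .
\end{equation}

Let $j_0=\lceil2/r_0\rceil$. By Lemma~\ref{zeros}.B we can take $y=cx$ so that $x\re\rho\le-(j_0^2+1)\,y\,\omega_H(\im\rho)^2$ for all $H$ and all $\rho\in Z_H$. Choose $\varepsilon=\Phi(y)$. We claim that for any interval $\mathcal J$ of length $1/\varepsilon$,
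\begin{equation}\label{pack}
\sum_{\rho\in Z_H,\ \im\rho\in\mathcal J}e^{-y\omega_H(\im\rho)^2}\le C .
\end{equation}
Let $H$ have $q$ simple cycles. Map $\tau$ to $(e^{i\tau\ell(\mathsf c)})_{\mathsf c}\in\mathbb C^q$. In the maximum norm, the images of $\tau$ and $\tau'$ are at distance $\omega_H(\tau-\tau')$. Divide $\mathbb C^q$ into equal cubes of diameter $y^{-1/2}$. If both images lie in one cube, then the definition of $\Phi$ gives $|\tau-\tau'|<1$ or $|\tau-\tau'|\ge1/(e\varepsilon)$. As the imaginary parts of the zeros are separated, each cube accounts for $O(1)$ terms of (\ref{pack}). The points within distance $(j+1)y^{-1/2}$ of $(1,\ldots,1)$ meet $O((j+1)^{2q})$ cubes. So the sum is at most $C\sum_{j\ge0}(j+1)^{2q}e^{-j^2}$, which proves (\ref{pack}).

Let $\rho\in Z_H\setminus\{0\}$ and $\tau=\im\rho$. Then $j_0|\tau|\ge1$ and $\omega_H(j_0\tau)\le j_0\omega_H(\tau)$, so $|\tau|^{-1}e^{-j_0^2y\omega_H(\tau)^2}\le j_0\varepsilon$. The corresponding summand in (\ref{I}) is thus at most $j_0\varepsilon e^{-y\omega_H(\tau)^2}$. If $|\tau|>j/\varepsilon$ with $j\ge1$, it is also at most $j^{-2}\varepsilon e^{-y\omega_H(\tau)^2}$. By (\ref{pack}) the whole sum is $O(\varepsilon)$.

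Dirichlet's approximation theorem gives an integer $1\le\tau\le Cy^{q/2}$ with $\omega_H(\tau)\le y^{-1/2}$. Hence $\varepsilon\ge cy^{-q/2}$, and the last term of (\ref{I}) is negligible. Now (\ref{sand}) yields
\begin{equation}\label{Delta}
\Delta(x)=O\bigl(x^{h-1}\Phi(cx)\bigr).
\end{equation}

For large $x$ define $\theta(x)$ by $x+\theta(x)=X_{N(x)}$, so that $N(x)=N_*(x+\theta(x))$. Let us check that $\theta$ is bounded. For $\beta=0$ this follows from (\ref{Delta}) and (\ref{Nstar}). For $\beta>0$ it suffices to show that $N\asymp N_*$, and the upper bound follows from (\ref{Delta}). For the lower bound take a large constant $\varepsilon$ in (\ref{I}), which gives $|I(x,\varepsilon)|\le Cx^{h-1}/\varepsilon$. Then $N\ge N_*/2$ at some point of $[x,x+\varepsilon]$, whence $N(x+\varepsilon)\ge cN_*(x+\varepsilon)$.

Since $\theta$ is bounded, (\ref{Nstar}) gives
\begin{equation}\label{theta}
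\Delta(x)=(1+o(1))\,\frac{\kappa\,x^{h-1}}{(h-1)!}\int_0^{\theta(x)}e^{\beta u}\,du .
\end{equation}
Thus $\theta(x)=O(\Phi(cx))$. Put $x_t=-\ln p(t)$. From $N(x_t-0)<t\le N(x_t)$ we get
\begin{equation}\label{inv}
\theta(x_t-0)\le X_t-x_t=\ln\frac{p(t)}{p_*(t)}\le\theta(x_t).
\end{equation}
As $p(t)\le1/t$, we have $x_t\ge\ln t$, and item 1 follows.

\medskip
\noindent{\bf Proof of Theorem~\ref{main}.2:} By (\ref{real}), $L_H(i\tau)=1$ if and only if $\omega_H(\tau)=0$. In that case $L_H(z+i\tau)=L_H(z)$.

Suppose that no critical sequence of length $h$ is commensurable. Then for $\tau\ne0$ at most $h-1$ denominators in any term of (\ref{F}) vanish at $i\tau$. By Lemma~\ref{aver} and (\ref{sand}), $\Delta(x)=o(x^{h-1})$. By (\ref{theta}) and (\ref{inv}), $p(t)/p_*(t)\to1$.

Suppose now that such a sequence exists, and let $\tau_0>0$ be a common zero of the functions $\omega_H$ of its members. By Dirichlet's theorem there are positive multiples $\tau$ of $\tau_0$ for which $p_{ij}^{i\tau}$ is arbitrarily close to one on all arcs of $G_*$. By dominated convergence we can choose $\tau$ so that $\re A_\bH(i\tau)>0$ whenever $|\bH|=h$. As $\sigma\to+0$,
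\[
\sigma^h(\beta+i\tau)D(\sigma+i\tau)\to\sum A_\bH(i\tau)\Big/\prod_{H\in\bH}\mu_H\ne0,
\]
where the sum is over the sequences of length $h$ all of whose members have $\omega_H(\tau)=0$.

Assume that $p(t)/p_*(t)$ converges. By item 1, $X_t-x_t$ then has a finite limit. For $x_t\le x<x_{t+1}$ we have $X_t-x_{t+1}<\theta(x)\le X_t-x_t$. Also $X_{t+1}-X_t\to0$, because $N_*'\to\infty$ when $\beta>0$ or $h\ge2$. So $\theta(x)$ converges, and by (\ref{theta}) so does $\Delta(x)/x^{h-1}$. Since $\tau\neq0$, this implies $\sigma^hD(\sigma+i\tau)\to0$, a contradiction.

\section{Typical chains and random lattices.}

\begin{mylemma}\label{param}
Fix the graph $G_*$ and a spanning tree. The map from $(P,a)$ to the vector of reduced lengths of all chords is a local diffeomorphism. If $\beta>0$ for this graph, then almost every pair $(P,a)$ has exactly one critical component.
\end{mylemma}

\noindent{\bf Proof:} The weights of the arcs obey $n+1$ normalization conditions, and the tree has $n+1$ arcs. So the two spaces have equal dimensions. Take a tangent vector in the kernel of the differential, and denote differentiation along it by a dot. Then $-\dot p_{ij}/p_{ij}=\dot f_j-\dot f_i$ on every arc. Normalization gives $\sum_jp_{ij}(\dot f_j-\dot f_i)=0$ for all $i\ne0$. Hence the vector $(\dot f_i-\dot f_0)_{i=1}^n$ is fixed by $P$, and it vanishes by transience. The equation for $i=*$ gives $\dot f_*=\dot f_0$. So the tangent vector is zero.

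Each component $H$ with a cycle has its own exponent $\beta_H$, at which $P_H(\beta_H)$ has spectral radius one. It is critical when $\beta_H=\beta$. Let $\beta_H>0$ and $H'\ne H$. Some vertex of $H$ has both an arc leaving $H$ and an arc inside $H$. Moving probability from the first arc to the second strictly increases $\beta_H$ and does not change $\beta_{H'}$. By Fubini's theorem the set $\{\beta_H=\beta_{H'}\}$ is null. The lemma is proved.

\medskip
Let $\mathcal L$ be the space of lattices of covolume one in $\R^{d+1}$, and let $\mathcal X$ be the space of pairs $(\Lambda,\chi)$, a torus bundle over $\mathcal L$. Both carry the probability measures described in Section~2. Put
\[
g_x=\mathrm{diag}(x^{-d/2},x^{1/2},\ldots,x^{1/2}),\qquad \psi(s)=\min\{s^{-1/2},s^{-3/2}\}.
\]
We use three classical theorems.
\begin{itemize}
\item Siegel~\cite{siegel}: for a Borel function $f\ge0$ on $\R^{d+1}$ we have $\mathsf E\sum_{v\in\Lambda\setminus\{0\}}f(v)=\int f$. The sum over primitive vectors has mean $\zeta(d+1)^{-1}\int f$.
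\item Rogers~\cite{rogers}: if $d\ge2$, the mean number of ordered pairs of linearly independent vectors of $\Lambda$ in a Borel set is the square of its volume.
\item Moore~\cite{moore}: the flow $\Lambda\mapsto g_{e^u}\Lambda$ on $\mathcal L$ is ergodic.
\end{itemize}

By Siegel's theorem, $\sum_{v\ne0}e^{-|v'|^2}\psi(|v_0|)<\infty$ almost surely. The number $e^{-4\pi^2|v'|^2}v_0^{-2}$ is at most the corresponding term of this series if $|v_0|\ge1$, and at most its fourth power otherwise. Given $\Lambda$, the terms of (\ref{Y}) are orthogonal because of the factor $\chi_0(v)$. So (\ref{Y}) converges in mean square. The terms with $v$ and $-v$ are conjugate, so $Y$ is real.

By the \emph{means} of a function of $x$ we understand its averages over $[1,T]$ with respect to $dx/x$, as $T\to\infty$. Densities of sets are understood in the same sense. A function $R(x)$ is \emph{distributed as} a random element $R$ if the means of $f(R(x))$ tend to $\mathsf Ef(R)$ for all bounded continuous $f$.

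\begin{mylemma}\label{equi}
Almost every $l\in\R^{d+1}$ has the following properties.

{\rm\bf A.} For each $c>0$ the means of
\[
W_c(x)=\sum_{k\in\Z^{d+1}\setminus\{0\}}e^{-cx\dist(k,\R l)^2}\,\psi(|k|x^{-d/2})
\]
have a finite upper limit.

{\rm\bf B.} Let $B\in\mathrm{SL}_{d+1}(\R)$ map $l$ into the axis $v'=0$, and let $\tau(k)$ be a nonzero constant multiple of $(Bk)_0$. On the lattice $\Lambda_x=g_xB\Z^{d+1}$ define
\[
\chi_{x,0}(g_xBk)=e^{i\tau(k)(x-f_0)},\qquad\chi_{x,j}(g_xBk)=e^{-i\tau(k)\lambda_j},\quad 1\le j\le r .
\]
Then for almost every $\lambda\in\R^r$ and every real $f_0$, the pair $(\Lambda_x,\chi_x)$ is distributed as $(\Lambda,\chi)$.
\end{mylemma}

\noindent{\bf Proof:} Call $B_0\in\mathrm{SL}_{d+1}(\R)$ good if the means along $g_xB_0\Z^{d+1}$ converge to the expectations for all compactly supported continuous functions on $\mathcal L$ and for the integrable functions $\sum_{v\ne0}e^{-|v'|^2/j}\psi(|v_0|)$, $j=1,2,\ldots$. By the theorems of Moore and Birkhoff, almost every $B_0$ is good. Sending $B_0$ to the preimage of the axis $v'=0$ is a submersion onto the projective space. So for almost every $l$ some good $B_0$ maps $l$ into this axis. Fix such $l$ and $B_0$.

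For $v=g_xB_0k$ we have $|v_0|\le C|k|x^{-d/2}$ and $|v'|\le Cx^{1/2}\dist(k,\R l)$. The function $\psi$ decreases, and $\psi(s/C)\le C^{3/2}\psi(s)$ for $C\ge1$. Hence $W_c(x)$ is at most a constant multiple of one of the sums above. This proves A.

The matrix $S=BB_0^{-1}$ preserves the axis, so it is block triangular. Conjugation by $g_x$ multiplies its off-diagonal block by $x^{-(d+1)/2}$. Thus $g_xSg_x^{-1}$ converges to an element of $\mathrm{SL}_{d+1}(\R)$. Since $\Lambda_x=(g_xSg_x^{-1})\,g_xB_0\Z^{d+1}$ and the measure on $\mathcal L$ is invariant, $\Lambda_x$ is distributed as $\Lambda$.

Cover $\mathcal L$ by countably many open sets $\mathcal U$ on which the lattice has a continuously varying basis. By a partition of unity and the Stone--Weierstrass theorem, it remains to show that the means of
\[
\Xi(x)=f(\Lambda_x)\prod_{j=0}^r\chi_{x,j}\bigl(v^{(j)}(\Lambda_x)\bigr)
\]
tend to zero. Here $f$ is continuous with compact support in $\mathcal U$, and the vectors $v^{(j)}$ have fixed integer coordinates in the chosen basis and are not all zero. As $\Lambda_x$ is equidistributed, we may approximate $f$ in $L^1$ by other such functions. So we take $f$ from a fixed countable family of smooth functions whose supports avoid the closed null sets $\{v^{(j)}_0=0\}$ for all $j$ with $v^{(j)}\ne0$.

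Write $v^{(j)}(\Lambda_x)=g_xBk_j(x)$ and $\tau_j(x)=\tau(k_j(x))$. While $\Lambda_x\in\mathcal U$, the integer vector $k_j(x)$ is continuous and hence locally constant. If $v^{(j)}\ne0$ and $\Lambda_x$ lies in the support of $f$, then $|\tau_j(x)|\asymp x^{d/2}$.

Let $v^{(0)}\ne0$. The function $\Xi(x)/(ix\tau_0(x))$, extended by zero, is smooth and bounded. Since $\frac{d}{dx}f(\Lambda_x)=O(1/x)$, its derivative is $\Xi(x)/x+O(x^{-2})$. So $\int_1^T\Xi(x)\,dx/x$ is bounded, for all $\lambda$ and $f_0$.

Let $v^{(0)}=0$ and $v^{(j)}\ne0$ for some $j\ge1$. Then $\Xi$ does not involve $f_0$. Take $\lambda$ to be a standard Gaussian vector. If $x/x'$ exceeds a large constant and $\Xi(x)\Xi(x')\ne0$, then $|\tau_j(x)-\tau_j(x')|\ge cx^{d/2}$, so $|\mathsf E\,\Xi(x)\overline{\Xi(x')}|\le Ce^{-cx^d}$. Consequently,
\[
\mathsf E\,\Bigl|\frac1U\int_0^U\Xi(e^u)\,du\Bigr|^2=O(1/U).
\]
By the Borel--Cantelli lemma these averages tend to zero almost surely along $U=1,4,9,\ldots$. Since $\Xi$ is bounded, they do so as $U\to\infty$. Only countably many functions $\Xi$ were needed, so B is proved.

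\section{Completion of the proof of Theorem~\ref{main}.3.}

Now $\beta>0$ and the critical components are alike. All $L_H$ equal one function $L$, and all $\omega_H$ equal one function $\omega$. Put $A=\sum_{|\bH|=h}A_\bH$, so that $\kappa=A(0)/\mu^h$.

An integer circulation on $H$ is determined by its values on the chords, and these values are arbitrary integers. Adding a multiple of a closed path through all arcs makes the circulation nonnegative. So it is an integer combination of simple cycles and, as in Lemma~\ref{zeros}, of excursions. Thus the vectors $[\mathsf c]$ of simple cycles generate $\Z^{d+1}$, and so do the vectors $[\gamma]$ of excursions. It follows that $M$ is positive definite and that
\begin{equation}\label{om}
\omega(\tau)\asymp\dist(\tau l,2\pi\Z^{d+1}).
\end{equation}

Let $m=\sum_\gamma\Pr(\gamma)^\beta[\gamma]$, so that $\mu=\langle l,m\rangle$. Define linear maps
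\[
\tau(k)=2\pi\langle k,m\rangle/\mu,\qquad\xi(k)=2\pi k-\tau(k)\,l\in m^\perp .
\]
The kernel of $\xi$ is $\R l$, so $|\xi(k)|\asymp\dist(k,\R l)$. Choose a linear map $J\colon m^\perp\to\R^d$ with $|J\xi|^2=\langle M\xi,\xi\rangle/\mu$, and put
\[
Bk=\Bigl(\frac{\tau(k)}{2\pi V},\ \frac{J\xi(k)}{2\pi}\Bigr).
\]
Then $B$ maps $l$ into the axis $v'=0$.

Let us compute the determinant of $B$. The number of departures from the marked vertex is a linear function $\langle u,\cdot\rangle$ of a circulation, and it equals one on every excursion. Therefore $Mu=m$ and $\langle M^{-1}m,m\rangle=\langle u,m\rangle=1$. By Cramer's rule, the restriction of the form $M$ to $m^\perp$ has determinant $\det M/|m|^2$. Using an orthonormal basis that begins with $m/|m|$, we get
\[
|\det B|=\frac{|m|}{\mu V}\cdot\frac{\sqrt{\det M}}{|m|\,\mu^{d/2}}=1 .
\]
We choose the orientation of $J$ so that $\det B=1$.

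By (\ref{len}), the equation $L(0)=1$ determines $\beta$ from $l$. So $\tau$ and $B$ can be taken to be Borel functions of $l$ alone. By Fubini's theorem, both conclusions of Lemma~\ref{equi} hold for these $\tau$ and $B$ unless $(l,\lambda)$ lies in a null set. This is the exceptional set of item 3, and the last assertion of that item follows from Lemma~\ref{param}. From now on $(l,\lambda)$ lies outside this set.

\begin{mylemma}\label{poles}
If $\delta$ is small enough, there is a bijection $k\mapsto\rho_k$ onto $Z$ from a set $\mathcal K\subset\Z^{d+1}\setminus\{0\}$ that contains all $k\ne0$ with sufficiently small $|\xi(k)|$. With $\tau=\tau(k)$ and $\xi=\xi(k)$, we have
\begin{gather*}
\rho_k=i\tau-\tfrac12|J\xi|^2+O(|\xi|^3),\qquad-\re\rho_k\asymp|\xi|^2,\qquad|\rho_k|\asymp|\tau|\asymp|k|,\\
-L'(\rho_k)=\mu+O(|\xi|),\qquad
A(\rho_k)=A(0)\,\alpha\bigl(e^{-i\tau f_0},e^{-i\tau\lambda_1},\ldots,e^{-i\tau\lambda_r}\bigr)+O(|\xi|).
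\end{gather*}
\end{mylemma}

\noindent{\bf Proof:} For every path, $e^{-i\tau\langle l,[\gamma]\rangle}=e^{i\langle\xi,[\gamma]\rangle}$. Hence
\[
L(i\tau+z)=\sum_\gamma\Pr(\gamma)^\beta e^{-z\ell(\gamma)+i\langle\xi,[\gamma]\rangle}.
\]
By Lemma~\ref{gen} the right-hand side is analytic in $(z,\xi)$ near zero. For $\xi\perp m$ it equals
\[
1-\mu z-\tfrac12\langle M\xi,\xi\rangle+O\bigl(|z|^2+|z||\xi|+|\xi|^3\bigr).
\]
By the implicit function theorem, for small $\xi$ it takes the value one at exactly one point $z(\xi)$ of a fixed neighborhood of zero, and $z(\xi)=-\frac12|J\xi|^2+O(|\xi|^3)$. Put $\rho_k=i\tau+z(\xi)$. Then $k$ is the integer point nearest to $(\im\rho_k)\,l/2\pi$, so different $k$ give different zeros, and $\rho_0=0$.

Conversely, let $\rho\in Z$. By Lemma~\ref{zeros}.B and (\ref{om}), some $k$ satisfies $|2\pi k-(\im\rho)\,l|=O(\sqrt\delta)$. Then $\xi(k)$ and $\rho-i\tau(k)$ are both $O(\sqrt\delta)$, so $\rho=\rho_k$ when $\delta$ is small. The two-sided estimates follow from the smallness of $\xi$ and from $2\pi k=\tau l+\xi$. The last two formulas follow by substituting $\rho_k$ and (\ref{len}) into the series for $L'$ and $A$ and using Lemma~\ref{gen}. The lemma is proved.

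\begin{mylemma}\label{limit}
The function $R(x)=\dfrac{(h-1)!\,Vx^{d/2}}{\kappa\,x^{h-1}}\,\Delta(x)$ is distributed as $Y$.
\end{mylemma}

\noindent{\bf Proof:} Fix a real $\eta\ne0$ and put $\varepsilon=\eta/(Vx^{d/2})$. Define $R_\eta(x)$ like $R(x)$, with $I(x,\varepsilon)$ in place of $\Delta(x)$. Define $Y^\eta$ by the series (\ref{Y}) with the additional factor $\varphi(2\pi i\eta v_0)$. We first prove that $R_\eta$ is distributed as $Y^\eta$.

Return to the contour of Lemma~\ref{aver}. For large $x$ its discs are now disjoint, and each circle lying in $\re z>-\delta$ gives the residue at its center. By Lemma~\ref{zeros}, for $\rho\in Z$ the function
\[
\Gamma_\rho(z)=(z-\rho)^hF(\beta+z)\,\varphi(\varepsilon z)/(\beta+z)
\]
is holomorphic in the disc $|z-\rho|\le r_0/4$. There it is $O(b_\rho)$, where $b_\rho=\min\{|\rho|^{-1},|\varepsilon|^{-1}|\rho|^{-2}\}$. By Cauchy's inequalities, the residue of $D(z)\varphi(\varepsilon z)e^{zx}$ at $\rho$ equals
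\begin{equation}\label{res}
\frac{x^{h-1}e^{\rho x}}{(h-1)!}\Bigl(\Gamma_\rho(\rho)+O(b_\rho/x)\Bigr),\qquad
\Gamma_\rho(\rho)=\frac{A(\rho)\,\varphi(\varepsilon\rho)}{(-L'(\rho))^h(\beta+\rho)} .
\end{equation}
For the zeros with $\re\rho\le-\delta+1/x$, both the integrals over the arcs and the residues add up to $O(|\varepsilon|^{-1}x^he^{-\delta x})$. So does the integral along $\re z=-\delta$. Hence $R_\eta(x)=\sum_{k\in\mathcal K}T_k+o(1)$, where $T_k$ is the normalized residue at $\rho_k$.

Put $v=g_xBk$. Then
\[
\tau(k)=2\pi Vx^{d/2}v_0,\qquad \tfrac12x|J\xi(k)|^2=2\pi^2|v'|^2 .
\]
If $v$ stays in a compact subset of $\{v_0\ne0\}$, then $\xi(k)=O(x^{-1/2})$, and $k\in\mathcal K$ for large $x$. Lemma~\ref{poles} and (\ref{res}) give, uniformly on such a set,
\begin{equation}\label{Tk}
T_k=\alpha(\chi_x(v))\,\frac{e^{-2\pi^2|v'|^2}}{2\pi i\,v_0}\,\varphi(2\pi i\eta v_0)+o(1).
\end{equation}

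To bound the other terms, put $s_k=|k|x^{-d/2}$ and $q_k=e^{-c_1x\dist(k,\R l)^2}$. Here $c_1>0$ is so small that $e^{x\re\rho_k}\le q_k^3$ for all $k\in\mathcal K$. For these $k$ we have $s_k\asymp|v_0|$, $q_k\le e^{-c|v'|^2}$, and
\[
|T_k|\le C_\eta\,q_k^3\min\{s_k^{-1},s_k^{-2}\}.
\]
Let $u_k=q_k\psi(s_k)$ be the terms of $W_{c_1}(x)$. Fix $S\ge1$ and consider those $x$ for which $W_{c_1}(x)\le S$. If $s_k\le1$, then $q_k^3/s_k=u_k^2q_k$ and $q_k=u_ks_k^{1/2}$. If $s_k\ge1$, then $q_k^3/s_k^2=u_kq_k^2s_k^{-1/2}$. In both cases
\begin{equation}\label{tail}
|T_k|\le C_\eta S^2u_k\min\{q_k,\,s_k^{1/2},\,s_k^{-1/2}\}.
\end{equation}

Choose an even continuous function $0\le f_K\le1$ with compact support in $\{v_0\ne0\}$ that equals one when $1/K\le|v_0|\le K$ and $|v'|\le K$. Insert the factor $f_K(v)$ into the series for $Y^\eta$. The result $Y^{\eta,K}$ is a continuous real function on $\mathcal X$.

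When $W_{c_1}(x)\le S$, the number of $k$ with $f_K(v)\ne0$ is bounded, since each of them has $u_k\ge c_K>0$. Where $f_K(v)\ne1$, the minimum in (\ref{tail}) is $O(K^{-1/2})$. Thus (\ref{Tk}) and (\ref{tail}) give
\[
\bigl|R_\eta(x)-Y^{\eta,K}(\Lambda_x,\chi_x)\bigr|\le C_\eta S^3K^{-1/2}+o(1).
\]
By Lemma~\ref{equi}.A, the excluded values of $x$ have upper density $O(1/S)$. By Lemma~\ref{equi}.B, $Y^{\eta,K}(\Lambda_x,\chi_x)$ is distributed as $Y^{\eta,K}$. Finally, $Y^{\eta,K}\to Y^\eta$ as $K\to\infty$ in conditional mean square, and hence in probability. Letting first $K\to\infty$ and then $S\to\infty$, we see that $R_\eta$ is distributed as $Y^\eta$.

By (\ref{sand}), for $\eta>0$ and large $x$,
\[
R_{-\eta}(x)-C\eta\le R(x)\le R_\eta(x)+C\eta,
\]
where $C$ does not depend on $\eta$. As $\eta\to0$, both $Y^{\eta}$ and $Y^{-\eta}$ tend to $Y$ in conditional mean square, and hence in probability. The lemma follows.

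\medskip
\noindent{\bf Completion of the proof of Theorem~\ref{main}.3:} By (\ref{theta}), $|\theta(x)|\asymp x^{-d/2}|R(x)|$, and $Vx^{d/2}\theta(x)-R(x)\to0$ along any set on which $R$ is bounded. So $Vx^{d/2}\theta(x)$ is also distributed as $Y$.

For large real $X$ put $t=\lceil N_*(X)\rceil$ and $\tilde\theta(X)=X-x_t$. For bounded $b$,
\[
\tilde\theta(X)\ge b\iff N(X-b)\ge N_*(X)\iff\theta(X-b)\ge b .
\]
Let $y$ be a continuity point of the distribution of $Y$, and take $b=y/(VX^{d/2})$. For $x=X-b$ we have $x\sim X$ and $dx/dX\to1$. The condition $VX^{d/2}\tilde\theta(X)\ge y$ becomes $Vx^{d/2}\theta(x)\ge y+o(1)$. It therefore holds on a set of density $\mathsf P(Y\ge y)$, so $VX^{d/2}\tilde\theta(X)$ is distributed as $Y$.

A given rank $t$ corresponds to the interval $X_{t-1}<X\le X_t$. Since $N_*'/N_*\to\beta$, we have $X_t\sim\beta^{-1}\ln t$ and $X_t-X_{t-1}\sim1/(\beta t)$. The measure of this interval with respect to $dX/X$ is thus asymptotic to $1/(t\ln t)$. On it, $\tilde\theta(X)=\ln\bigl(p(t)/p_*(t)\bigr)+O(1/t)$. As $\ln X_T\sim\ln\ln T$, item 3 follows.

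\section{Proof of Theorem~\ref{main}.4.}

Replacing $\chi$ by its complex conjugate preserves the measure. The substitution $v\mapsto-v$ in (\ref{Y}) shows that it changes the sign of $Y$. So $Y$ is symmetric.

For a pair $\pm v$ of primitive vectors of $\Lambda$, let $Y^{(v)}$ be the part of (\ref{Y}) taken over the multiples of $v$. Given $\Lambda$, these variables are orthogonal and $\chi(v)$ is uniform on the torus. So $Y^{(v)}$ is distributed as $\Psi(v')/v_0$. By orthogonality,
\[
0<\mathsf E\,\Psi(u)^2\le Ce^{-4\pi^2|u|^2},
\]
where positivity holds because $\alpha$ is continuous and $\alpha(1,\ldots,1)=1$. Hence the integral in item 4 is finite and positive.

For large $y$ consider the sets
\[
\Omega=\{|v_0|\le y^{-2/3},\ |v'|\le\ln y\},\qquad
\Omega'=\{|v_0|\le e^{-|v'|^2},\ |v'|>\ln y\}.
\]
By Siegel's theorem, $\Lambda$ meets $\Omega'$ with probability $o(1/y)$. By the same theorem, the sum of $Y^{(v)}$ over the primitive pairs outside $\Omega\cup\Omega'$ has second moment at most
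\[
C\int_{\R^{d+1}\setminus(\Omega\cup\Omega')}e^{-4\pi^2|v'|^2}v_0^{-2}\,dv=O(y^{2/3}).
\]
Let $Y_\Omega$ be the sum over the primitive pairs in $\Omega$. Chebyshev's inequality gives
\begin{equation}\label{rest}
\mathsf P\bigl(|Y-Y_\Omega|>y^{9/10}\bigr)=o(1/y).
\end{equation}

Let $n_\Omega$ be the number of primitive pairs in $\Omega$. Vectors from different pairs are linearly independent. For $d\ge2$, Rogers's theorem gives $\mathsf E\,n_\Omega(n_\Omega-1)\le(\operatorname{vol}\Omega)^2=o(1/y)$. For $d=1$ and large $y$ we have $n_\Omega\le1$, because the determinant of any two vectors of $\Omega$ is less than one in absolute value.

For any $y'>0$, the indicator of the event $|Y_\Omega|>y'$ differs by at most $n_\Omega(n_\Omega-1)$ from the number of primitive pairs in $\Omega$ with $|Y^{(v)}|>y'$. Take $y'=y\pm y^{9/10}$. Siegel's formula for primitive vectors and dominated convergence give
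\begin{align*}
\mathsf P(|Y_\Omega|>y')&=\frac1{\zeta(d+1)}\int_{|u|\le\ln y}\mathsf E\min\Bigl\{\frac{|\Psi(u)|}{y'},\,y^{-2/3}\Bigr\}\,du+o(1/y)\\
&=\frac{1+o(1)}{y\,\zeta(d+1)}\int_{\R^d}\mathsf E|\Psi(u)|\,du .
\end{align*}
Together with (\ref{rest}), this proves item 4 and completes the proof of the theorem.

\begin{thebibliography}{99}
\bibitem{newman} M.E.J.~Newman, Power laws, Pareto distributions and Zipf's law, \emph{Contemp. Phys.} 46 (2005).
\bibitem{mand} B.~Mandelbrot, On the theory of word frequencies and on related Markovian models of discourse, in \emph{Structure of Language and its Mathematical Aspects}, AMS, 1961.
\bibitem{CM} B.~Conrad and M.~Mitzenmacher, Power laws for monkeys typing randomly: the case of unequal probabilities, \emph{IEEE Trans. Inform. Theory} 50 (2004).
\bibitem{BL16} V.V.~Bochkarev and E.Yu.~Lerner, The exact power law and Pascal pyramid, arXiv:1605.09052.
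\bibitem{BL12} V.V.~Bochkarev and E.Yu.~Lerner, Zipf and non-Zipf laws for homogeneous Markov chain, arXiv:1207.1872.
\bibitem{EFP} R.~Edwards, E.~Foxall and T.J.~Perkins, Scaling properties of paths on graphs, \emph{Electron. J. Linear Algebra} 23 (2012); arXiv:1306.2917.
\bibitem{BL14} V.V.~Bochkarev and E.Yu.~Lerner, Strong power and subexponential laws for an ordered list of trajectories of a Markov chain, \emph{Electron. J. Linear Algebra} 27 (2014).
\bibitem{KSS} A.~Kiro, Y.~Smilansky and U.~Smilansky, The distribution of path lengths on directed weighted graphs, arXiv:1608.00150.
\bibitem{LvF} M.L.~Lapidus and M.~van Frankenhuysen, A prime orbit theorem for self-similar flows and Diophantine approximation, arXiv:math/0111067.
\bibitem{FRV} P.~Flajolet, M.~Roux and B.~Vall\'ee, Digital trees and memoryless sources: from arithmetics to analysis, \emph{Proceedings of AofA'10}, DMTCS, 2010.
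\bibitem{DI} M.~Drmota and M.~Infusino, On the discrepancy of some generalized Kakutani's sequences of partitions, \emph{Unif. Distrib. Theory} 7 (2012).
\bibitem{HS} D.~Hensley and F.E.~Su, Random walks with badly approximable numbers, arXiv:math/0102206.
\bibitem{DFe} D.~Dolgopyat and K.~Fernando, An error term in the central limit theorem for sums of discrete random variables, \emph{Int. Math. Res. Not.} (2023).
\bibitem{DFa} D.~Dolgopyat and B.~Fayad, Deviations of ergodic sums for toral translations I. Convex bodies, \emph{Geom. Funct. Anal.} 24 (2014).
\bibitem{siegel} C.L.~Siegel, A mean value theorem in geometry of numbers, \emph{Ann. of Math.} 46 (1945).
\bibitem{rogers} C.A.~Rogers, Mean values over the space of lattices, \emph{Acta Math.} 94 (1955).
\bibitem{moore} C.C.~Moore, Ergodicity of flows on homogeneous spaces, \emph{Amer. J. Math.} 88 (1966).
\end{thebibliography}

\end{document}
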